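\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{How much dependence can a kernel independence test miss?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hilbert-Schmidt Independence Criterion (HSIC) measures dependence between two random variables by means of one kernel on each domain. It is known to vanish only at independence when both kernels are characteristic, and to miss some dependence otherwise. In this note, we ask how many bits it can miss. The defect of a kernel is defined as the R\'enyi capacity, of order $\alpha$, of the distributions that it fails to tell apart. For $\alpha=\infty$, we show that the information missed by HSIC is at most the sum of the two defects. The known consistency theorem is the case of zero defects. Measured in max-information, the bound is exact for every pair of continuous translation invariant kernels on Euclidean spaces. For finite $\alpha$ there is no bound at all: two kernels which each miss at most $1+\varepsilon$ bits can together miss infinitely many. Kernels with finite defects can miss the relation $Y=X$, for $X$ uniform on an interval, if and only if $\alpha\le2$.
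\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be random variables on domains $\mathcal{X}$ and $\mathcal{Y}$, equipped with kernels $k$ and $l$. The Hilbert-Schmidt Independence Criterion \cite{GBSS05} is the squared norm of the covariance operator $C_{YX}$ between the two reproducing kernel Hilbert spaces (RKHSs), and the associated test \cite{GFT08} is consistent against every alternative with $C_{YX}\ne0$. A kernel is called characteristic if distinct probability measures have distinct mean embeddings. Adapting an argument of Lyons \cite[Lemma 3.8]{Lyons13}, Gretton \cite{Gretton15} showed that $C_{YX}=0$ implies independence when $k$ and $l$ are characteristic, translation invariant $c_0$-kernels. Szab\'o and Sriperumbudur \cite[Theorem 3]{SS18} proved this for bounded characteristic kernels in general, along with a converse; see \cite{SSGF13} for the link with distance covariance, and \cite{CKS26} for the characteristic property of unbounded kernels. These results settle whether any dependence is missed, but not how much. The note \cite{Gretton15} ends with an example in which $l$ is linear and the data lie on a ring. The mutual information is then infinite, and HSIC is zero. A linear kernel is very far from characteristic, however. If each kernel misses only a few bits when its partner is characteristic, can the two together miss many?

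We show that the answer depends on how the bits are counted. If the loss of each kernel is measured by maximal leakage, the R\'enyi capacity of order $\infty$, then the loss of the pair is at most the sum of the two (Theorem \ref{thm:add}). This extends the consistency theorem to all bounded kernels. For translation invariant kernels, we find the loss exactly in terms of the gaps in the two spectra (Theorem \ref{thm:ti}). For example, two kernels on $\R$ whose spectra omit the band $a<|\omega|<b$ can miss $2\log_2(b/a)+O(1)$ bits of mutual information, and no more. If the loss is measured by Shannon information, or at any finite R\'enyi order, then the consistency theorem is as unstable as it could be. A kernel that is not characteristic always misses at least one bit, and two kernels missing at most $1+\varepsilon$ bits each can miss infinitely many together. Two kernels missing fewer than seven bits each can have zero HSIC when $Y=X$ (Theorem \ref{thm:fail}). This last failure is excluded precisely at orders above two (Theorem \ref{thm:common}).

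\section{Results}

The domains are Polish spaces, and the kernels $k$ and $l$ are real, bounded and measurable, with RKHSs $\mathcal{F}$ and $\mathcal{G}$. Thus $C_{YX}=0$ means that $\Cov(f(X),g(Y))=0$ for all $f\in\mathcal{F}$ and $g\in\mathcal{G}$. Probability measures on $\mathcal{X}$ are called \emph{$k$-equivalent} if they have the same embedding, i.e.\ they give the same mean to every $f\in\mathcal{F}$. Logarithms are to base two.

For $1<\alpha\le\infty$, write $\alpha'=\alpha/(\alpha-1)$, with $\infty'=1$. The R\'enyi divergence is $D_\alpha(P\|R)=\alpha'\log\|dP/dR\|_{L^\alpha(R)}$, taken to be infinite unless $P\ll R$, and $D_1$ is the Kullback-Leibler divergence. We define the \emph{defect of order $\alpha$} of $k$ as
\[
h_\alpha(k):=\sup_{P_1,\dots,P_n}\ \inf_R\ \max_i D_\alpha(P_i\|R),
\]
where the supremum is over finite $k$-equivalent families, and $R$ ranges over probability measures. The defect is nondecreasing in $\alpha$. The quantity inside the supremum is the R\'enyi capacity of the channel $i\mapsto P_i$ \cite{Sibson69,vEH14}. At $\alpha=\infty$ it is the maximal leakage \cite{IWK20}, the logarithm of the largest factor by which one observation can raise the probability of guessing $i$. Dependence will be measured by the mutual information $I(X;Y)$, and by the max-information (cf.\ \cite{LP19})
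\[
I_\infty(X;Y):=\inf_{Q,R}D_\infty(P_{XY}\|Q\otimes R)\ \ge\ \inf_{Q,R}D_1(P_{XY}\|Q\otimes R)=I(X;Y).
\]

We first record what happens when only one kernel is at fault.

\begin{prop}[Information missed by one kernel]\label{prop:one}
For $1\le\alpha\le\infty$, we have $h_\alpha(k)=0$ if $k$ is characteristic, and $h_\alpha(k)\ge1$ otherwise. If $l$ is characteristic and $\mathcal{Y}$ is infinite, then
\[
\sup\{I(X;Y):C_{YX}=0\}=h_1(k).
\]
\end{prop}

\begin{proof}
The characteristic case of the first claim is immediate. If $P\ne P'$ are $k$-equivalent, then so are the normalized positive and negative parts of $P-P'$. These are carried by disjoint sets, one of which has $R$-measure at most $1/2$. Hence $h_1(k)\ge1$.

Let $l$ be characteristic and $C_{YX}=0$. For $f\in\mathcal{F}$, the signed measure $B\mapsto\Cov(f(X),\ind_B(Y))$ has mass zero and annihilates $\mathcal{G}$, so it vanishes. The conditional laws of $X$ given the cells of a finite partition of $\mathcal{Y}$ are therefore $k$-equivalent. Conversely, if $Y$ takes finitely many values and the conditional laws of $X$ are $k$-equivalent, then $C_{YX}=0$. The claim follows because $I(X;Y)$ is a supremum over finite partitions of $\mathcal{Y}$, and the Shannon capacity of $i\mapsto P_i$ equals $\inf_R\max_iD_1(P_i\|R)$ \cite{Haussler97}.
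\end{proof}

To treat two kernels at once, we replace indicator functions by majorants that the kernels can see. Fix the marginal $P_X$, and define
\begin{align*}
Z_X&:=\{z\in L^1(P_X):\E z=0,\ \E[zf]=0\ \ \forall f\in\mathcal{F}\},\\
V_X&:=\{v\in L^\infty(P_X):\E[vz]=0\ \ \forall z\in Z_X\},\\
m_X(A)&:=\inf\{\E v:v\in V_X,\ v\ge\ind_A\}.
\end{align*}
Constants belong to $V_X$, so $0\le m_X\le1$. Define $Z_Y$, $V_Y$ and $m_Y$ likewise.

\begin{lem}[Majorants]\label{lem:major}
For $1<\alpha\le\infty$ and disjoint Borel sets $A_1,\dots,A_n$,
\begin{equation}
\sum_{i=1}^nm_X(A_i)^{\alpha'}\le2^{h_\alpha(k)},\label{eq:sum}
\end{equation}
and similarly for $m_Y$ and $l$. If $C_{YX}=0$, then for all Borel sets $A$ and $B$,
\begin{equation}
P_{XY}(A\times B)\le m_X(A)\,m_Y(B).\label{eq:rect}
\end{equation}
\end{lem}

\begin{proof}
Fix $M>1$. The set $K_i=\{v\in L^\infty(P_X):\ind_{A_i}\le v\le M\}$ is convex and weak-$*$ compact. The supremum of $\E[uv]$ over $u\in1+Z_X$ equals $\E v$ if $v\in V_X$, and is infinite otherwise. By the minimax theorem \cite{Sion58},
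\[
m_X(A_i)\le\sup_{u\in1+Z_X}\min_{v\in K_i}\E[uv]=\sup_{u\in1+Z_X}\left(\E[u^+\ind_{A_i}]-M\,\E u^-\right).
\]
Choose $u_i$ for which the last bracket is at least $m_X(A_i)-1/M$. Since $\E u_i^+=1+\E u_i^-$, we have $\E u_i^-\le2/(M-1)$. Put $e=\sum_ju_j^-$, so that $u_i+e\ge u_i^+$. Then $P_i:=(u_i+e)P_X/(1+\E e)$ are $k$-equivalent probability measures, and
\[
P_i(A_i)\ge\frac{m_X(A_i)-1/M}{1+2n/(M-1)}.
\]
For any $R$ dominating the $P_i$, H\"older's inequality gives $P_i(A_i)^{\alpha'}\le2^{D_\alpha(P_i\|R)}R(A_i)$. Summing and optimizing over $R$, we get $\sum_iP_i(A_i)^{\alpha'}\le2^{h_\alpha(k)}$. Letting $M\to\infty$ proves \eqref{eq:sum}.

For \eqref{eq:rect}, we handle one variable at a time, as in \cite{Lyons13,Gretton15}. Let $v\in V_X$ and $v'\in V_Y$. For $g\in\mathcal{G}$, the assumption $C_{YX}=0$ says that $\E[g(Y)|X]-\E g(Y)$ belongs to $Z_X$. Hence $\Cov(v(X),g(Y))=0$. This in turn says that $\E[v(X)|Y]-\E v(X)$ belongs to $Z_Y$, and hence $\Cov(v(X),v'(Y))=0$. If $v\ge\ind_A$ and $v'\ge\ind_B$, it follows that $P_{XY}(A\times B)\le\E[v(X)v'(Y)]=\E v\,\E v'$.
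\end{proof}

This leads to a bound on the dependence missed by an arbitrary pair of kernels.

\begin{thm}[Defects of infinite order add]\label{thm:add}
If $C_{YX}=0$, then
\[
I(X;Y)\le I_\infty(X;Y)\le h_\infty(k)+h_\infty(l).
\]
\end{thm}

\begin{proof}
Assume that both defects are finite. Let $Q$ be the least measure dominating all the measures $P_{XY}(\cdot\times B)/m_Y(B)$ with $m_Y(B)>0$. Its mass is the supremum of $\sum_iP_{XY}(A_i\times B_i)/m_Y(B_i)$ over finite partitions $(A_i)$ and sets $B_i$. By Lemma \ref{lem:major}, this is at most $2^{h_\infty(k)}$. By construction and \eqref{eq:rect},
\[
P_{XY}(A\times B)\le Q(A)\,m_Y(B)\qquad\text{for all }A,B.
\]
Next let $R$ be the least measure dominating all $P_{XY}(A\times\cdot)/Q(A)$ with $Q(A)>0$. The last display and \eqref{eq:sum} bound its mass by $2^{h_\infty(l)}$. We now have $P_{XY}\le Q\otimes R$ on rectangles, and hence on all Borel sets by the monotone class theorem. It remains to normalize $Q$ and $R$.
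\end{proof}

Thus the HSIC test is consistent against every alternative with more than $h_\infty(k)+h_\infty(l)$ bits of information. Equality holds if $X=Y$ is uniform on a product of two finite sets, and $k$ and $l$ are the Kronecker delta kernels of the first and second coordinates.

The bound is also exact for translation invariant kernels. Let $k(x,x')=\int e^{i\omega\cdot(x-x')}d\Lambda(\omega)$ on $\R^d$, with $\Lambda$ a finite symmetric measure. We call the open set $\Omega=\R^d\setminus(\operatorname{supp}\Lambda\cup\{0\})$ the \emph{gap} of $k$. The distance between two embeddings is the $L^2(\Lambda)$ distance between the characteristic functions \cite{SGFSL10}, so two laws are $k$-equivalent exactly when their characteristic functions agree outside $\Omega$. Call a trigonometric polynomial $T$ \emph{admissible} for $\Omega$ if it is nonnegative, has constant term one, and has all its other frequencies in $\Omega$. Set
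\[
\tau(\Omega):=\sup\{T(0):T\text{ admissible for }\Omega\}\in[1,\infty].
\]
This extremal problem comes from the theory of van der Corput sets, and the first step of the next proof is a continuous form of the duality used there \cite{KMF78,MR14}.

\begin{thm}[Translation invariant kernels]\label{thm:ti}
Let $k$ and $l$ be continuous translation invariant kernels on $\R^d$ and $\R^{d'}$, with gaps $\Omega$ and $\Omega'$. Then $h_\infty(k)=\log\tau(\Omega)$, and
\[
\sup\{I_\infty(X;Y):C_{YX}=0\}=\log\tau(\Omega)+\log\tau(\Omega').
\]
\end{thm}

\begin{proof}
We first show that $h_\infty(k)\le\log\tau$, assuming $\tau=\tau(\Omega)<\infty$. Let $z$ be a real function with Fourier transform in $C_c^\infty(\Omega)$. By Poisson summation, $z_L=\sum_{n\in\mathbb{Z}^d}z(\cdot+Ln)$ is a trigonometric polynomial with frequencies in $\Omega$, so $z_L(0)\le(\tau-1)\|z_L^-\|_\infty$. Letting $L\to\infty$ gives
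\[
z(0)\le(\tau-1)\|z^-\|_\infty.
\]
The right side is sublinear on $C_0(\R^d)$. By the Hahn-Banach and Riesz theorems, there is a positive measure $\nu$ of mass at most $\tau-1$ with $z(0)=-\int z\,d\nu$ for all such $z$. The Fourier transform of $\sigma=\delta_0+\nu$ then vanishes on $\Omega$. For a $k$-equivalent family $(P_i)$, the measure $\sigma*P_i$ therefore does not depend on $i$. It has mass at most $\tau$, and $P_i\le\sigma*P_i$. This proves the claim.

We next construct distributions with $C_{YX}=0$. Let $T$ and $T'$ be admissible for $\Omega$ and $\Omega'$, and fix $N\ge1$. Let $\Sigma$ be the finite set of frequencies of $T,T^2,\dots,T^N$, and define $\Sigma'$ likewise. Choose a unit vector $e$ orthogonal to no nonzero element of $\Sigma$, and a unit vector $e'$ with the same property for $\Sigma'$. Put
\[
U(x,y)=T\big(x+\varepsilon(e'\cdot y)e\big),\qquad U'(x,y)=T'\big(y+\varepsilon(e\cdot x)e'\big),
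\]
so that each variable slowly shifts the phase of the other. For $0\le i,j\le N$, the frequencies of $U^iU'^j$ have the form
\[
(\xi,\xi')=\big(\omega+\varepsilon(\omega'\cdot e')e,\ \omega'+\varepsilon(\omega\cdot e)e'\big),\qquad(\omega,\omega')\in\Sigma\times\Sigma'.
\]
For small $\varepsilon>0$, both $\xi$ and $\xi'$ are nonzero whenever $(\omega,\omega')\ne(0,0)$, and every nonzero frequency of $p:=UU'$ lies in the open set $\mathcal{O}=(\Omega\times\R^{d'})\cup(\R^d\times\Omega')$. Fix such an $\varepsilon$. Choose probability measures $\mu$ and $\mu'$ whose characteristic functions are supported in sufficiently small balls about the origin. Writing $\langle\cdot\rangle$ for the mean value of an almost periodic function, we then have, for all $x$ and $y$,
\begin{equation}
\int U^iU'^j\,d\mu'(y)=\int U^iU'^j\,d\mu(x)=\langle T^i\rangle\langle T'^j\rangle,\qquad0\le i,j\le N,\label{eq:moments}
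\end{equation}
and the Fourier transform of $\theta:=(p-1)\,\mu\otimes\mu'$ vanishes outside $\mathcal{O}$. By \eqref{eq:moments}, $P_{XY}:=p\,\mu\otimes\mu'$ is a probability measure with marginals $\mu$ and $\mu'$. Its HSIC is $\int|\hat\theta|^2d(\Lambda\otimes\Lambda')=0$, where $\Lambda'$ is the spectral measure of $l$.

Suppose that $P_{XY}\le2^sQ\otimes R$ for probability measures $Q$ and $R$. Let $\gamma$ and $\gamma'$ be the densities of their absolutely continuous parts with respect to $\mu$ and $\mu'$. Then $p(x,y)\le2^s\gamma(x)\gamma'(y)$ almost everywhere. By \eqref{eq:moments}, the probability measure $\pi\propto p^N\mu\otimes\mu'$ also has marginals $\mu$ and $\mu'$. The Cauchy-Schwarz and Jensen inequalities give
\[
2^{s/2}\ge\int\sqrt p\,d\pi=\frac{\int p^{N+1/2}\,d(\mu\otimes\mu')}{\int p^N\,d(\mu\otimes\mu')}\ge\left(\langle T^N\rangle\langle T'^N\rangle\right)^{1/(2N)}.
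\]
By almost periodicity, $\langle T^N\rangle^{1/N}\to\sup T\ge T(0)$, and similarly for $T'$. The supremum in the theorem is thus at least $\log\tau(\Omega)+\log\tau(\Omega')$. Theorem \ref{thm:add} and the first step give the reverse inequality. Taking $l$ to be Gaussian, so that $\tau(\Omega')=1$ and $h_\infty(l)=0$, Theorem \ref{thm:add} also gives $h_\infty(k)\ge\log\tau(\Omega)$.
\end{proof}

When the gaps are bands, the same construction determines the missed Shannon information up to an additive constant.

\begin{cor}[Band gaps]\label{cor:band}
If $\Omega=\{a<|\omega|<b\}$ and $\Omega'=\{a'<|\omega'|<b'\}$, with $0<a<b<\infty$ and $0<a'<b'<\infty$, then
\[
\sup\{I(X;Y):C_{YX}=0\}=d\log\frac ba+d'\log\frac{b'}{a'}+O(1),
\]
where the error is bounded in terms of $d$ and $d'$ alone.
\end{cor}

\begin{proof}
Take a Schwartz function $K$ whose Fourier transform equals one on the unit ball. Take a probability density $J\ge c(1+|x|)^{-d-1}$ whose Fourier transform is supported in that ball. (To obtain one, convolve $(1+|x|)^{-d-1}$ with a band-limited density and normalize.) For admissible $T$,
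\[
T(0)=\int T(x)\,b^dK(bx)\,dx\le C_d\,(b/a)^d\int T(x)\,a^dJ(ax)\,dx=C_d\,(b/a)^d.
\]
The upper bound now follows from Theorem \ref{thm:ti}.

For the distributions constructed above, $I(X;Y)=\int p\log p\,d(\mu\otimes\mu')$. By \eqref{eq:moments} and the Weierstrass theorem, this tends to $\langle T\log T\rangle+\langle T'\log T'\rangle$ as $N\to\infty$. Let $F_m(t)=\sum_{|n|<m}(1-|n|/m)e^{int}$ be the Fej\'er kernel. Then $T(x)=\prod_jF_m(2ax_j)$ is admissible for $m=\lceil b/(2a\sqrt d)\rceil$. Since $F_m(t)\le\min\{m,\pi^2/(mt^2)\}$ on $[-\pi,\pi]$, we have $\langle F_m^{2/3}\rangle\le Cm^{-1/3}$. By Jensen's inequality,
\[
\langle T\log T\rangle=d\,\langle F_m\log F_m\rangle\ge-3d\log\langle F_m^{2/3}\rangle\ge d\log m-O(d).
\]
Choosing $T'$ in the same way gives the lower bound.
\end{proof}

In view of Proposition \ref{prop:one}, one would like to replace $h_\infty$ by $h_1$ in the bound on $I(X;Y)$. We will show that no finite order can be used. The following estimate controls the defects in our examples.

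\begin{lem}[Bounding the defect]\label{lem:defect}
Let $1<\alpha<\infty$ and $c,\eta>0$, and let $\lambda$ be a probability measure. Suppose that every finite $k$-equivalent family satisfies $P_i\le\nu+|s_i|\lambda$, for some measure $\nu$ of mass $c$ and functions with $\|s_i\|_{L^\alpha(\lambda)}\le\eta$. Then for $0<\beta<1$,
\[
2^{h_\alpha(k)/\alpha'}\le\left(\frac c{1-\beta}\right)^{1/\alpha'}+\eta\,\beta^{-1/\alpha'}.
\]
\end{lem}

\begin{proof}
Take $R=(1-\beta)\nu/c+\beta\lambda$. The $R$-density of $P_i\wedge\nu$ is at most $c/(1-\beta)$ and has integral at most one, so its $L^\alpha(R)$ norm is bounded by the first term. The remainder $(P_i-\nu)^+$ is at most $|s_i|\lambda$. Since $d\lambda/dR\le1/\beta$, the norm of its density is bounded by the second term.
\end{proof}

\begin{thm}[Defects of finite order give no bound]\label{thm:fail}
Let $\mathcal{X}=\mathcal{Y}=[0,1]$.
\begin{enumerate}
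\item For every $\varepsilon>0$ and $2\le\alpha_0<\infty$, there are continuous kernels $k,l$, all of whose defects of finite order are finite, with
\[
h_{\alpha_0}(k)\le1+\varepsilon,\qquad h_{\alpha_0}(l)\le1+\varepsilon,
\]
and a distribution with uniform marginals for which $C_{YX}=0$ and $P_{XY}\perp P_X\otimes P_Y$. In particular, $I(X;Y)=\infty$.
\item There are continuous kernels $k,l$ with $h_2(k)<7$ and $h_2(l)<7$, such that $C_{YX}=0$ when $X$ is uniform and $Y=X$.
\end{enumerate}
\end{thm}

The second part rests on an orthogonal splitting into two subspaces on which the $L^1$ and $L^2$ norms are equivalent. Such splittings are due to Kashin \cite{Kashin77}, and in infinite dimensions to Kashin and Krivine; see \cite[Chapter 7]{Pisier86}. The first part uses a weighted version of this idea.

\begin{proof}
Let $\lambda$ be Lebesgue measure, $r_1,r_2,\dots$ the Rademacher functions, and $w_S=\prod_{i\in S}r_i$ the Walsh functions. Given numbers $\rho_i\in(0,1]$, write $\rho_S=\prod_{i\in S}\rho_i$. Let $X$ be uniform, and obtain $Y$ by flipping the binary digits of $X$ independently, the $i$th with probability $(1-\rho_i)/2$. Then $Y$ is uniform, and in terms of Walsh coefficients,
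\begin{equation}
\Cov(f(X),g(Y))=\sum_{S\ne\emptyset}\rho_S\,\hat f(S)\,\hat g(S),\qquad f,g\in L^2(\lambda).\label{eq:walsh}
\end{equation}
List the finite sets with at least two elements as $S_1,S_2,\dots$, in order of their largest elements, so that $i\le2^{\max S_i}$. Put $t_i=(\rho_{S_i}/\rho_i)^{1/2}$. Both of our choices of $(\rho_i)$ will give $t_i\le1$. Define closed subspaces of $L^2(\lambda)$ by
\[
Z_\pm:=\Big\{\sum_ic_i\,(r_i\pm t_iw_{S_i}):c\in\ell^2\Big\}.
\]
If $f\perp Z_+$ and $g\perp Z_-$, then $\hat f(\{i\})=-t_i\hat f(S_i)$ and $\hat g(\{i\})=t_i\hat g(S_i)$. The terms of \eqref{eq:walsh} indexed by $\{i\}$ and $S_i$ therefore cancel, and the covariance is zero.

Let $z\in Z_\pm$ have coefficients $c$, and put $u=\sum_ic_ir_i$. We have $\|u\|_4^4\le3\|c\|_2^4$ and $\|z\|_2\le\sqrt2\|c\|_2$. By H\"older's inequality,
\[
\|c\|_2^2=\int zu\,d\lambda\le\|z\|_1^{1/2}\|z\|_2^{1/2}\|u\|_4,
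\]
and hence
\begin{equation}
\|c\|_2\le\sqrt6\,\|z\|_1,\qquad\|z\|_2\le2\sqrt3\,\|z\|_1.\label{eq:norms}
\end{equation}

We can now define the kernels. By \eqref{eq:norms}, the set $\{z\in Z_+:\|z\|_1\le1\}$ is weakly compact in $L^2(\lambda)$, and hence weak-$*$ compact as a set of measures on $[0,1]$. By the Krein-\v Smulian theorem, $Z_+$ is weak-$*$ closed. It is thus the annihilator of $E_+=\{f\in C[0,1]:f\perp Z_+\}$. Take a dense sequence $(f_n)$ in the unit ball of $E_+$, and set
\[
k(x,x')=\sum_n2^{-n}f_n(x)f_n(x').
\]
This kernel is continuous. Its RKHS lies in $E_+$ and contains every $f_n$, so the signed measures annihilating it are exactly the $z\lambda$ with $z\in Z_+$. Define $l$ in the same way from $Z_-$. Then $C_{YX}=0$. Moreover, every equivalent family for $k$ or $l$ has the form
\begin{equation}
P_j=P_1+z_j\lambda,\qquad z_j\in Z_\pm,\quad\|z_j\|_1\le2.\label{eq:family}
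\end{equation}

For the second part, take all $\rho_i=1$, so that $Y=X$ and $t_i=1$. By \eqref{eq:norms} and \eqref{eq:family}, Lemma \ref{lem:defect} applies with $\alpha=2$, $\nu=P_1$ and $\eta=4\sqrt3$. Taking $\beta=3/4$ bounds both defects by $2\log10<7$.

For the first part, let $n_0=1$ and $n_{m+1}=2^{n_m}$. Fix $0<\delta\le1/2$, and put $\rho_i=\delta2^{-m}$, where $m$ is least with $i\le n_m$. This sequence is nonincreasing and tends to zero, while $\rho_{2^j}\ge\rho_j/2$ and $\sum_i\rho_i^2=\infty$. By Chebyshev's inequality, the ratio
\[
\sum_{i\le n}\rho_i\,r_i(X)r_i(Y)\Big/\sum_{i\le n}\rho_i^2
\]
converges in probability to one under $P_{XY}$, and to zero under $P_X\otimes P_Y$. These measures are therefore mutually singular.

It remains to bound the defects. With $j=\max S_i$, we have $\rho_i\ge\rho_{2^j}\ge\rho_j/2$, and so $t_i^2\le2\rho_{S_i\setminus\{j\}}\le2\delta\le1$. For $2\le\alpha<\infty$, it follows that
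\[
(\alpha-1)^{|S_i|}t_i^2\le\Gamma:=2(\alpha-1)\sup_{S\ne\emptyset}\prod_{n\in S}\big((\alpha-1)\rho_n\big).
\]
Here $\Gamma<\infty$ because $\rho_n\to0$, and $\Gamma\le2(\alpha-1)^2\delta$ once $(\alpha-1)\delta\le1$. Bonami's inequality \cite{Bonami70} states that $\|\sum_Sb_Sw_S\|_\alpha^2\le\sum_S(\alpha-1)^{|S|}b_S^2$. In \eqref{eq:family}, write $z_j=u_j+y_j$, where $u_j$ is the Rademacher part. Then \eqref{eq:norms} gives $\|y_j\|_\alpha\le2\sqrt{6\Gamma}$. Let a tilde denote reflection by $x\mapsto1-x$, which preserves $\lambda$ and reverses the sign of $u_j$. We obtain
\[
P_j\le P_j+\tilde P_j=P_1+\tilde P_1+(y_j+\tilde y_j)\lambda.
\]
Lemma \ref{lem:defect} thus applies with a measure $\nu$ of mass two and $\eta=4\sqrt{6\Gamma}$, so all defects of finite order are finite. For $\alpha=\alpha_0$, choosing first $\beta$ and then $\delta$ small makes the bound on the defects at most $1+\varepsilon$.
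\end{proof}

The order two in the second part cannot be raised. At higher orders, the defects control the entropy of any variable that can be computed from either $X$ or $Y$, which is the common information of G\'acs and K\"orner \cite{GK73}.

\begin{thm}[Functional dependence]\label{thm:common}
Let $2<\alpha<\infty$ and $C_{YX}=0$. If $W$ takes finitely many values, and is almost surely both a function of $X$ and a function of $Y$, then its entropy satisfies
\[
H(W)\le\frac{\alpha-1}{\alpha-2}\,\big(h_\alpha(k)+h_\alpha(l)\big).
\]
The factor $(\alpha-1)/(\alpha-2)$ is the best possible. In particular, if both defects are finite and $P_Y$ has no atoms, then $Y$ is not a function of $X$.
\end{thm}

\begin{proof}
Let $(A_i)$ and $(B_i)$ be the partitions of $\mathcal{X}$ and $\mathcal{Y}$ that determine $W$. Put $p_i=P_{XY}(A_i\times B_i)$ and $s=\alpha'/2<1$. By Lemma \ref{lem:major} and the Cauchy-Schwarz inequality,
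\[
\sum_ip_i^s\le\sum_im_X(A_i)^{\alpha'/2}m_Y(B_i)^{\alpha'/2}\le2^{(h_\alpha(k)+h_\alpha(l))/2}.
\]
The bound follows from $H(W)\le(1-s)^{-1}\log\sum_ip_i^s$ and $2(1-s)=(\alpha-2)/(\alpha-1)$. The last claim follows by taking $W$ to be a quantization of $Y$ into arbitrarily many cells of equal probability.

For sharpness, let $\lambda$ be uniform on $n$ points, with $n$ even. Kashin's theorem \cite{Kashin77} gives a subspace $E\subset L^2(\lambda)$ such that $\|z\|_2\le K\|z\|_1$ on both $E$ and $E^\perp$, with $K$ an absolute constant. Choose kernels with $\mathcal{F}=E\cap1^\perp$ and $\mathcal{G}=E^\perp$, and let $W=X=Y$ have law $\lambda$. Then $C_{YX}=0$ and $H(W)=\log n$.

A $k$-equivalent family has the form $P_j=P_1+z_j\lambda$, with $\|z_j\|_1\le2$ and $z_j\in Z:=E^\perp+\R1$. If $Z\ne E^\perp$, take a functional of norm one on $(Z,\|\cdot\|_1)$ with null space $E^\perp$, and a unit vector $z_0$ at which it equals one. This lets us write
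\[
z_j=s_j+a_jz_0,\qquad s_j\in E^\perp,\quad|a_j|\le2,\quad\|s_j\|_1\le4.
\]
If $Z=E^\perp$, the same holds with $a_j=0$ and $z_0=1$. Since $\|s_j\|_\alpha\le n^{1/2-1/\alpha}\|s_j\|_2$, Lemma \ref{lem:defect} applies with $\nu=P_1+2|z_0|\lambda$ and $\eta=4Kn^{1/2-1/\alpha}$. It gives
\[
h_\alpha(k)\le\frac{\alpha-2}{2(\alpha-1)}\log n+O(1).
\]
The same bound holds for $l$, where the $z_j$ already lie in $E$. Letting $n\to\infty$ completes the proof.
\end{proof}

We close with two remarks. First, a kernel that is not characteristic need not fail as badly as the linear kernel does on the ring. The linear kernel confuses all the symmetric two-point distributions, and so has infinite defects, whereas a pair of kernels with bounded band gaps can miss only the finite amount in Corollary \ref{cor:band}. Second, the kernels of Theorem \ref{thm:fail} are built for the purpose, and the construction does not produce translation invariant kernels. We do not know whether two translation invariant kernels with finite Shannon defects can together miss an infinite amount of mutual information.

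\end{document}
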